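# More Expressivity Can Hurt Graph Neural Networks Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for graph neural networks (GNNs) grow with expressivity, but a larger upper bound does not show that a trained network gets worse. We prove lower bounds for a class of architectures that contains message passing networks, motif-augmented networks, subgraph GNNs and local higher-order GNNs. Suppose that one architecture separates even a single pair of graphs that another does not. Under a mild condition, there is a task that gradient descent learns in polynomial time with the latter, while the former needs exponential time or width. The lower bound holds for every sample size in the lazy regime, and for large or infinite batches in the feature-learning regime. Adding triangle counts already has this effect. We deduce that population gradient descent efficiently learns all small tasks of a given expressivity level exactly when the architecture has that level. For long cycle counts, we also prove a superpolynomial gap for every loss and every symmetric noisy gradient method.

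## 1 Introduction

The expressivity of a GNN is usually measured by the pairs of graphs it can separate. Message passing neural networks (MPNNs) separate no more than the 1-Weisfeiler–Leman (1-WL) test (Xu et al., 2019). Motif counts, subgraphs and tuples of nodes have all been used to go further. The effect of this additional power on learning is one of the open questions listed by Morris et al. (2024).

Maskey et al. (2026) propose that a GNN should be exactly as expressive as its labels require. They attach a Tree Mover's Distance, the $\zeta$-TMD, to each architecture $\zeta$, and bound the generalization gap by the distance from test graphs to training graphs. Superfluous motif counts increase this distance, and hence the bound. However, the larger model contains the smaller one, and training might learn to ignore what it does not need. Two questions remain:

1. Can additional expressivity turn a task that training solves efficiently into one that it does not?
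2. If so, which gains in expressivity have this effect?

A simple task answers the first question. We draw a disjoint union of small regular graphs and ask whether its number of edges is even. An MPNN sees only polynomially many different inputs and learns the answer quickly. With triangle counts, the network sees exponentially many inputs, and the correlation between its gradient and the label becomes exponentially small. Setting one column of its first layer to zero would recover the MPNN, but the gradient gives almost no indication of this.

### 1.1 Our Contribution

We identify a quantity that controls the effect: the probability that two independent graphs are inseparable by $\zeta$, that is, have $\zeta$-TMD zero. If this probability is at most $2^{-D}$, we construct a task whose gradient signal at random weights is $2^{-\Omega(D)}$, although its label can be read from node attributes alone (Theorem 3.3). The distribution of the graphs is arbitrary.

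We turn this into lower bounds for end-to-end training of finite ReLU networks of any fixed depth (Theorems 4.2 and 4.3). A single additional separated pair can be amplified to make $D$ a power of the task size. This answers the second question within our class: every gain has the effect (Theorem 5.1). The principle of Maskey et al. then becomes an equivalence (Corollary 5.2). Throughout, "exponential" means $2^{m^{\Omega(1)}}$ for tasks of size $m$.

### 1.2 Related Work

**Expressivity in GNNs.** We consider MPNNs with motif counts (Barceló et al., 2021), local $k$-GNNs (Morris et al., 2020), and the subgraph and local folklore GNNs studied by Zhang et al. (2024). Following Jogl et al. (2023) and Maskey et al., we view each as message passing on a transformed graph.

**Generalization in GNNs.** Chuang and Jegelka (2022), Vasileiou et al. (2025), Li et al. (2025) and Amran et al. (2026) prove upper bounds through metrics on graphs or embeddings. Morris et al. (2023) relate VC dimension to the number of WL classes. The resulting lower bounds concern labelings that use all distinctions the model can make, whereas our labels need none of the additional ones. Franks et al. (2024) study how additional expressivity changes margins. Bechler-Speicher et al. (2024) show that GNNs use an irrelevant graph even when they could ignore it, and analyze the implicit bias responsible.

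**Comparison with Prior Work.** Vanishing gradient signal for parities is classical (Shalev-Shwartz et al., 2017). The closest result is that of Abbe et al. (2025): fully connected networks learn high-degree parities from Rademacher initialization, while sufficiently large Gaussian perturbations prevent this under the correlation loss. In our setting the initialization rule is fixed, and expressivity decides the outcome.

We borrow the comparison with a label-free trajectory from Abbe and Sandon (2020), and Hermite expansions of random networks from Daniely et al. (2016). Theorem 4.1 is a standard lazy-training argument (cf. Chizat et al., 2019). Theorem 5.3 applies the symmetry principle of Ng (2004) and Abbe and Boix-Adserà (2022) to a new family of graphs. To our knowledge, no superpolynomial cost of GNN expressivity has been proved before.

## 2 Preliminaries

Graphs are finite and simple, and each node has a positive real attribute. In an *unattributed* graph all attributes are 1. A set of graphs has *size* $m\ge2$ if its members have at most $m$ nodes, all attributes are at most $m$, and distinct attribute values differ by at least $1/m$.

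A *task* is a distribution on pairs $(G,y)$ with $y\in\{\pm1\}$. It has size $m$ if its set of graphs does. The *test loss* of a predictor $h$ is $\mathbb E(h(G)-y)^2$, and its *test error* is $\Pr(yh(G)\le0)$. The zero predictor has loss 1.

**Definition 2.1 (Architecture).** An architecture $\zeta=(R,T)$ consists of a number of rounds $T\ge0$ and a map $R$ from graphs to directed graphs that is compatible with isomorphisms. Each node $v$ of $R(G)$ is associated with a nonempty tuple of at most $k$ nodes of $G$. Its feature $x_v$ consists of the constant 1, the attributes of the tuple padded with zeros, and an integer vector $s_v$ of fixed length. We require:

- **(L1)** The directed graph, the tuples and the vectors $s_v$ do not depend on the attributes. The graph $R(G)$ is nonempty, and its order and the entries of $s_v$ are polynomially bounded in $|V(G)|$.
- **(L2)** If $G'$ is a union of components of $G$, the nodes whose tuples lie in $G'$ induce $R(G')$, with the same features.
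- **(L3)** If $v'\to v$ is an edge, every component of $G$ met by the tuple of $v'$ is met by the tuple of $v$.

For an $\mathcal F$-MPNN with connected motifs, $R(G)$ is $G$, and $s_v$ lists the motif counts at $v$. Subgraph GNNs, local $k$-GNNs and local folklore GNNs also fit, with intermediate nodes encoding edge types and pairs of messages. Condition (L3) excludes global aggregation before the final pooling.

The round-0 *color* of a node is its feature. Its next color consists of its current color and the multiset of current colors of its in-neighbors. Let $H_\zeta(G)$ be the histogram of round-$T$ colors. The architecture *separates* $G$ and $G'$ if $H_\zeta(G)\ne H_\zeta(G')$. Otherwise they lie in the same *$\zeta$-class*.

**Definition 2.2 ($\zeta$-MPNN).** Let $\sigma$ be the ReLU. The network of width $b$ with $L\ge1$ hidden classifier layers computes
$$z_v^{(0)}=\sigma(W_0x_v),\qquad z_v^{(r)}=\sigma\Big(W_r\big(z_v^{(r-1)},\ \textstyle\sum_{v'\to v}z_{v'}^{(r-1)}\big)\Big),$$
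$$e(G)=\big(1,\ \textstyle\sum_v z_v^{(T)}\big),\qquad \phi_w(G)=\sigma(V_L\cdots\sigma(V_1e(G))),\qquad h(G)=\langle a,\phi_w(G)\rangle .$$
All matrices have $b$ rows. The $W_r$ form the *encoder*, the $W_r$ and $V_i$ together form the *hidden weights* $w$, and $a$ is the *readout*.

*Random* hidden weights have independent $\mathcal N(0,1/b)$ entries. We write $\partial\phi_w$ for the Jacobian in $w$ computed by backpropagation, with $\sigma'(0)=0$. The symbol $\|\cdot\|$ denotes the Euclidean norm of vectors, including $w$, and the spectral norm of matrices. Positive constants $c,C$ depend only on the architectures and on $L$, and may change between occurrences.

## 3 Flat Tasks for Strongly Simulatable Colorings

We construct tasks that narrow networks cannot represent and on which wide networks receive almost no gradient signal. Proofs are in Appendix A. Fix a sufficiently large constant $C_0$.

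**Definition 3.1 (Flat task).** Let $D\ge2$ be an integer. A task of size $m$ is *$D$-flat* for $\zeta$ if there is $b_0\ge C_0D$ with the following properties.

- **(F1)** Every $\zeta$-MPNN of width $b<b_0$ has test loss at least $0.99$ and test error at least $0.49$.
- **(F2)** Let $b\ge b_0$ and fix $a$. With probability at least $1-(mb)^{C_0}2^{-D/2}$ over random $w$, all hidden matrices have norm at most 4, and
$$\|\mathbb E[y\phi_w(G)]\|+\|\mathbb E[y\,\partial\phi_w(G)]\|+|\mathbb E[y\operatorname{sign}h(G)]|\le2^{-D/4}.$$

In both constructions below, $U$ is uniform on $\{1,\dots,M\}$ and $J$ is $\mathrm{Binomial}(D,1/2)$, where $M\ge D$. They are independent of each other and of everything else.

**Definition 3.2 (Probe task).** Let $\mathcal D$ be a distribution on a set of graphs of size $n$. The *probe* $Q_j$ has $2M$ isolated nodes. Of these, $j$ are *marked* and have attribute $n+1+\varepsilon$, and the others have attribute $n+1$. The probe task is
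$$G=G_0\sqcup Q_{U+J},\qquad G_0\sim\mathcal D,\qquad y=(-1)^{U+J}.$$

The label ignores $G_0$. It is a function of the $\zeta$-class for every architecture. Indeed, by (L1) and (L2), the number of nodes whose tuples contain only marked nodes is a strictly increasing function of $j$ alone.

**Theorem 3.3.** *Suppose that independent $G_0,G_0'\sim\mathcal D$ satisfy*
$$\Pr\big(H_\zeta(G_0)=H_\zeta(G_0')\big)\le2^{-D}.$$
*Then $M$ and $\varepsilon$ can be chosen so that the probe task has size at most $(nD)^C$ and is $D$-flat for $\zeta$.*

The squared signal at random weights is a mixture of correlations with powers of the cosine between two embeddings. Low powers vary too smoothly to follow the label. High powers vanish unless the two embeddings nearly coincide, and expressivity makes that event rare.

### 3.1 Example: Triangle Counts

The small offset $\varepsilon$ is not essential. Let $A_0$ be an edge and $B_0$ two isolated nodes. For $i\ge1$, let $A_i$ be two copies of $K_{i,i,i}$. Obtain $B_i$ from the 6-cycle by replacing each node with $i$ independent nodes and each edge with a complete bipartite graph. Both are $2i$-regular on $6i$ nodes. Each node of $A_i$ lies in $i^2$ triangles, while $B_i$ has none.

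Let $x_0=U+J$, and let $x_1,\dots,x_D$ be independent and uniform on $\{1,\dots,M\}$. Set
$$G=\bigsqcup_{i=0}^D\big(x_iA_i\sqcup(2M-x_i)B_i\big),\qquad y=(-1)^{|E(G)|}=(-1)^{x_0}.\tag{1}$$
These graphs are unattributed, and all multiplicities vary on the same scale.

**Proposition 3.4.** *Fix $T\ge1$. For some $M\le D^C$, task (1) is $D$-flat for the MPNN with triangle counts. For the plain MPNN it meets at most $2M$ classes, and its label is a function of the class.*

## 4 Generalization Bounds for Gradient Descent

### 4.1 Problem Setup and Assumptions

Training starts from random hidden weights $w_0$ and the readout $a_0=0$. Step $s$ uses the mean square loss $\widehat{\mathcal L}_s$ on a batch of $N$ independent examples:
$$a_{s+1}=a_s-\eta\nabla_a\widehat{\mathcal L}_s,\qquad w_{s+1}=w_s-\alpha\eta\nabla_w\widehat{\mathcal L}_s.\tag{2}$$
The batches are independent of $w_0$, but may overlap or coincide. Thus (2) includes full-batch training and one-pass stochastic gradient descent. The value $N=\infty$ denotes population gradients.

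The ratio $\alpha>0$ controls feature learning. By homogeneity, rescaling the initialization is equivalent to changing $\alpha$ and $\eta$. The neural tangent parametrization of the hidden layers corresponds to $\alpha=1/b$.

A step size is *stable* if $0<\eta\le(1+\sup_G\|\phi_{w_0}(G)\|)^{-2}$, where $G$ ranges over the graphs of the task.

### 4.2 Main Results

Call a task of size $m$ a *$\zeta$-task* if it meets at most $m$ $\zeta$-classes and its label is a function of the class. Such tasks are easy for $\zeta$. Proofs for this section are in Appendix B.

**Theorem 4.1.** *For every $\zeta$-task of size $m$, there are a stable step size and $t\le m^C$ with the following property. If $b,N\ge m^C$ and $\alpha\le m^{-C}$, then with probability at least $0.9$ one of the first $t$ iterates has test loss at most $0.01$. This remains true if each update is perturbed by a vector of norm at most $m^{-C}$.*

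**Theorem 4.2.** *Let a task of size $m$ be $D$-flat for $\zeta$, and let $m,b,t,\alpha\le2^{cD}$. Suppose that either*

*i) $\alpha\le(mt)^{-C}$, with any batch size $N\ge1$; or*

*ii) $N\ge((1+\alpha)mbt)^C$.*

*Then, with probability at least $0.9$, for every stable step size all of the first $t$ iterates have test loss at least $0.98$.*

Case i) gives a failure of generalization. Take either flat task of Section 3 and a training set of $N$ examples, where $m,N\le2^{c'D}$ for a small constant $c'$. Apply Theorem 4.1 to the empirical distribution, with size $\max(m,N)$. For small enough $\alpha$, the network reaches training loss $0.01$ in polynomial time, while its test loss stays above $0.98$.

Case ii) shows that feature learning does not remove the difficulty, even with unlimited data.

The two theorems match up to polynomial transformations. If $\mathcal D$ is uniform on $S$ graphs that $\zeta$ separates pairwise, polynomial resources in $n$ and $S$ suffice for the probe task. Once $S$ exceeds a polynomial in $n$, resources $S^{\Omega(1)}$ are necessary in both regimes.

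Noise that lets the hidden weights travel far from their initialization does not help either.

**Theorem 4.3.** *Let a task of size $m$ be $D$-flat, and let $N=\infty$, $\eta\le m^{-C}$ and $0<\tau\le1$. Replace the hidden update by*
$$w_{s+1}=\sqrt{1-\tau^2}\,w_s-\alpha\eta\nabla_w\widehat{\mathcal L}_s+\tau w_s',$$
*where the $w_s'$ are fresh random weights. If $m,b,t,\alpha,1/\tau\le2^{cD}$, then with probability at least $0.9$ all of the first $t$ iterates have test loss at least $0.98$.*

*Suppose instead that the training loss is $-\mathbb E[yh]$, and that the readout is initialized and updated like the hidden weights. Then with probability at least $0.9$ all these iterates have test error at least $0.49$.*

## 5 Which Gains in Expressivity Hurt?

An architecture $\theta$ *respects unions* if $H_\theta(A)=H_\theta(B)$ implies $H_\theta(A\sqcup G)=H_\theta(B\sqcup G)$ for all $G$. This holds for $\mathcal F$-MPNNs, whose histograms add. It also holds whenever the $\theta$-classes are characterized by homomorphism counts from connected patterns. Proofs for this section are in Appendix C.

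**Theorem 5.1.** *Let $\theta$ respect unions, and let $\zeta$ separate some pair of graphs that $\theta$ does not. For every $D\ge2$ there is a $\theta$-task of size at most $D^C$ that is $D$-flat for $\zeta$.*

Theorem 4.1 therefore applies to $\theta$ on this task, while Theorems 4.2 and 4.3 apply to $\zeta$. The gain may come from another motif, another round of message passing, or a higher tuple order.

Say that $\zeta$ *learns $\theta$ efficiently* if there is a polynomial $p$ with the following property. For every $\theta$-task of size $m$, there are $b,t,\alpha\le p(m)$ and a stable step size for which (2), run on the $\zeta$-MPNN with $N=\infty$, reaches test loss $0.1$ within $t$ steps with probability at least $0.9$.

**Corollary 5.2.** *Let $\theta$ respect unions. Then $\zeta$ learns $\theta$ efficiently if and only if $\zeta$ and $\theta$ separate exactly the same pairs of graphs.*

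Theorem 3.3 also applies to Erdős–Rényi graphs. Three rounds of color refinement give all nodes of $G(n,1/2)$ distinct colors with probability $1-e^{-\Omega(n)}$ (Babai and Kučera, 1979). The fourth-round histogram then determines the graph up to isomorphism. For an MPNN with $T\ge4$, the probability in Theorem 3.3 is thus at most $e^{-\Omega(n)}+n!\,2^{-\binom n2}$, and the probe task is $\Omega(n)$-flat. A network with $T=0$ discards the edges and learns the same task in polynomial time.

These results rely on the form of the training algorithm. With many superfluous motifs, a superpolynomial gap follows from symmetry alone. Let $\mathcal F_\ell$ consist of the cycles of length at most $\ell$, counted as subgraphs.

Consider any $\mathcal F_\ell$-MPNN that begins with a linear map of the features. A *symmetric gradient method* has an initial distribution invariant under permutations of the columns for the cycle counts, and an update rule that commutes with these permutations. At each step it receives the population mean of the per-example gradients, each clipped to norm 1, plus $\mathcal N(0,\tau^2I)$ noise. The loss is arbitrary. Momentum, weight decay and Adam, with independent identically distributed first-layer entries, are all included.

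**Theorem 5.3.** *For infinitely many $n$ there are $\ell<\ell'\le n$ and a task on unattributed 2-regular graphs with $n$ nodes such that:*

*i) the conclusion of Theorem 4.1 holds for the $\mathcal F_\ell$-MPNN with $m=n$ and constants independent of $n$;*

*ii) after $t$ steps of any symmetric gradient method, an $\mathcal F_{\ell'}$-MPNN of any width, depth and activation has expected test error at least*
$$\tfrac12-(1+t/\tau)\,n^{-c\log n/\log\log n}.$$

## 6 Conclusion

Superfluous expressivity can impose an exponential cost on training. The cost is governed by how rarely the architecture identifies two graphs, and one additional separated pair suffices to produce it. Within the class studied here, matching the expressivity of the labels is necessary and sufficient for learning all small tasks efficiently.

**Limitations.** The labels are parities chosen for hardness, and the exponents are not optimized. The exponential bounds do not cover global aggregation inside the encoder or small batches combined with strong feature learning. For the square loss they assume a zero initial readout and stable steps, and they bound the loss rather than the classification error. Some restriction is unavoidable, since an algorithm that deletes the additional motif counts recovers the smaller model.

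**Future Work.** It is open whether ordinary small-batch training escapes these plateaus in polynomial time. It would also be useful to know whether separate readouts for less expressive subnetworks remove the cost in general.

## A Proofs of the Results in Section 3

### A.1 Preliminaries for the Proofs

We use three elementary facts.

- **(N1)** If $b$ is at least the feature dimension, all random hidden matrices have norm at most 4 with probability at least $1-Ce^{-cb}$. This is the usual Gaussian spectral norm bound.
- **(N2)** Suppose that the graphs have size $m$ and all hidden matrices have norm at most 5. A number $\Gamma=m^C$ bounds $e$, $\phi$, their Jacobians, and the Lipschitz constants in $w$ of $\phi$ and of all preactivations. It also bounds the Lipschitz constant of $\partial\phi$ while the activation pattern is fixed. Indeed, degrees and features are polynomially bounded, the depth is fixed, and for a fixed pattern the network is multilinear in its matrices.
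- **(N3)** We have $\sin\angle(u,u')=\min_\lambda\|u-\lambda u'\|/\|u\|$. Hence an injective linear map with singular values in $[1/P,P]$ decreases sines by at most a factor $P^2$. Nonparallel integer vectors have sine at least $1/(\|u\|\|u'\|)$, since $\|u\wedge u'\|\ge1$.

**Step 1: Random layers keep distinct colors apart.**

**Lemma A.1.** *Let $P\ge2$. Take at most $P$ vectors $u_i$ with norms in $[1/P,P]$ and pairwise sines at least $1/P$. Let $W$ be random with $b\ge P^C$ rows. With probability at least $1-\exp(-b/P^C)$, the Gram matrix of the vectors $\sigma(Wu_i)$ has all eigenvalues in $[P^{-C},P^C]$.*

*Proof.* Let $\rho_{ij}$ be the cosines. The expected Gram matrix has entries $\|u_i\|\|u_j\|\sum_lc_l\rho_{ij}^l$, where the $c_l$ are the squared normalized Hermite coefficients of the ReLU. For even $l\ge2$,
$$c_l=\frac{((l-3)!!)^2}{2\pi\,l!}\ge c\,l^{-5/2}$$
(Daniely et al., 2016). Every matrix $(\rho_{ij}^l)$ is positive semidefinite. For some even $l$ of order $P^3$, its off-diagonal entries are at most $1/(2P)$, so its least eigenvalue is at least $1/2$. This proves the lower bound in expectation, and the trace gives the upper bound.

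Each Gram entry is a mean of $b$ independent variables of subexponential norm $O(P^2)$. Bernstein's inequality and a union bound over the entries finish the proof. ∎

The state $z_v^{(r)}$ and its Jacobian depend only on the round-$r$ color of $v$.

**Lemma A.2.** *Fix a set of at most $P$ graphs of size $P$, and let $b\ge P^C$. Let $Z$ have as columns the final states of the colors occurring in them. With probability at least $1-\exp(-b/P^C)$, the matrix $Z$ is injective with singular values in $[P^{-C},P^C]$.*

*Proof.* There are polynomially many colors in each round. Distinct features have first coordinate 1 and differ by at least $1/P$ in another coordinate. Their sines are therefore at least $P^{-C}$, and Lemma A.1 applies in round 0.

Suppose the claim holds for the matrix $Z_{r-1}$ of round $r-1$. Encode a round-$r$ color by the basis vector of its previous color, followed by the color counts of its in-neighbors. Distinct colors give nonparallel integer vectors of polynomial norm. The inputs of $W_r$ are their images under $Z_{r-1}\oplus Z_{r-1}$. By (N3), Lemma A.1 applies again with a larger power of $P$. Induction over the fixed number of rounds proves the claim. ∎

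**Step 2: Bounding the correlation with a random classifier.**

**Lemma A.3.** *Let $X$ be independent of $J$, and let $y=\pm(-1)^J$ with a sign determined by $X$. Let $e(X,z)$ be a vector of real polynomials in $z$, and let $e^0(X)$ be a nonzero real vector. Fix $0<\delta\le1$ and put $K=\lceil2D/\delta^2\rceil$. Assume that*
$$\|e(X,z)-e^0(X)\|\le\frac{\|e^0(X)\|}{20K}\qquad\text{for all complex }|z|\le2D.\tag{3}$$
*For an independent copy $X'$, set*
$$p=\Pr\big(\sin\angle(e^0(X),e^0(X'))<2\delta\big).$$
*Let $g(X,z)$ be a real polynomial in $z$ with $|g|\le1$ on the same disc. Let $\Psi:\mathbb R^b\to[-1,1]$ be measurable and invariant under positive scaling. If $V$ has independent $\mathcal N(0,1/b)$ entries, then*
$$\mathbb E_V\Big(\mathbb E_{X,J}\big[y\,g(X,J)\,\Psi(Ve(X,J))\big]\Big)^2\le p+2^{1-D}.$$

*Proof.* For unit vectors $u,u'$, the Gaussian vectors $Vu$ and $Vu'$ have correlation $\langle u,u'\rangle$. Expanding $\Psi$ in Hermite polynomials gives
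$$\mathbb E_V[\Psi(Vu)\Psi(Vu')]=\sum_{l\ge0}\beta_l\langle u,u'\rangle^l,\qquad\beta_l\ge0,\quad\sum_l\beta_l\le1.$$
Let primes denote an independent copy of $(X,J)$, and let $\rho$ be the cosine between $e$ and $e'$. The quantity in the lemma equals $\sum_l\beta_l\,\mathbb E[yy'gg'\rho^l]$. We bound each expectation.

*High degrees, $l>K$.* By (3), the angle between $e(X,J)$ and $e^0(X)$ is at most $\delta/2$. Outside an event of probability $p$, we therefore have $\sin\angle(e,e')\ge\delta$. There $|\rho|^l\le\exp(-K\delta^2/2)\le2^{-D}$. The expectation is at most $p+2^{-D}$ in absolute value.

*Low degrees, $l\le K$.* Fix $X,X',J'$ and put $u'=e'/\|e'\|$. Using the bilinear extension of the inner product, define
$$\rho(z)=\frac{\langle e(X,z),u'\rangle}{\sqrt{\langle e(X,z),e(X,z)\rangle}} .$$
Let $\kappa=1/(20K)$. By (3), the radicand equals $\|e^0\|^2(1+\omega)$ with $|\omega|\le3\kappa$ on $|z|\le2D$. So $\rho$ is analytic there, and
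$$|\rho(z)|\le\frac{1+\kappa}{\sqrt{1-3\kappa}}\le \exp(4\kappa).$$
Thus $f(z)=g(X,z)\rho(z)^l$ satisfies $|f|\le2$. Cauchy's estimate on circles of radius $D$ gives $|f^{(D)}|\le2D!/D^D\le2$ on $[0,D]$. Finally,
$$\mathbb E_J[(-1)^Jf(J)]=\Big(-\frac12\Big)^D\int_{[0,1]^D}f^{(D)}(t_1+\dots+t_D)\,dt,$$
which is at most $2^{1-D}$ in absolute value. Averaging over $X,X',J'$ completes the proof. ∎

**Step 3: A criterion for flatness.**

Consider a task of size $m\ge M$ of the form $G=G(X_0,U+J)$ and $y=(-1)^{U+J}$, where $X_0$ is independent of $U,J$. Suppose that $H_\zeta(G(X_0,j))$ is a polynomial in $j\in\{0,\dots,2M\}$ of degree at most $k$. Then $e$ and its Jacobian are also such polynomials, for any weights. Put $X=(X_0,U)$, and let $e(X,z)$ be the polynomial for $e$ evaluated at $U+z$.

**Lemma A.4.** *Let $b_0\ge C_0D$ and $M\ge200k(kb_0+1)^L$. Suppose that for each $b\ge b_0$ there is an event $\mathcal E$, determined by the encoder, such that:*

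- *$\Pr(\mathcal E)\ge1-C2^{-D}$;*
- *on $\mathcal E$, the encoder matrices have norm at most 4, and (3) holds for some $e^0$ and $\delta$;*
- *the corresponding probability $p$ satisfies $\mathbb E[\mathbf 1_{\mathcal E}\,p]\le C2^{-D}$.*

*Then the task is $D$-flat.*

*Proof.* For (F1), fix the weights, $X_0$ and $J$. As a function of $U$, the output extends to a continuous piecewise polynomial of degree at most $k$. Each classifier layer multiplies the number of pieces by at most $kb+1$. There are therefore at most $k(kb+1)^L\le M/200$ intervals of monotonicity.

On each interval, pair consecutive integers so that the output $h_+$ at the positive label is at most the output $h_-$ at the negative label. At most two integers per interval remain unpaired. Each pair contains a classification error and has total loss
$$(h_+-1)^2+(h_-+1)^2\ge2+2(h_--h_+)\ge2.$$
At least $0.99M$ integers are paired, which proves (F1).

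For (F2), expand the classifier over paths:
$$\phi_{i_L}=\sum_{i_0,\dots,i_{L-1}}\Big(\prod_{r=1}^LV_r[i_r,i_{r-1}]\Big)\,\Psi_{i_1,\dots,i_L}(V_1e)\,e_{i_0}.$$
Here $\Psi_{i_1,\dots,i_L}$ indicates that every unit on the path is active. Given $V_2,\dots,V_L$, it is a fixed function invariant under positive scaling. Backpropagation differentiates this formula with the indicators held constant.

Consequently, when all hidden matrices have norm at most 4, each entry of $\mathbb E[y\phi]$ and $\mathbb E[y\partial\phi]$ is a combination of at most $(2b)^C$ terms $\mathbb E[yg\Psi(V_1e)]$, with coefficients bounded by $4^L$. Each $g$ is an entry of $e$ or of its Jacobian, so it does not depend on the classifier. On $\mathcal E$, (N2) and Lagrange interpolation at $j=0,\dots,k$ give $|g|\le m^C$ on the disc in (3). The term $\mathbb E[y\operatorname{sign}h]$ has the same form, with $g=1$.

Apply Lemma A.3 conditionally on all matrices other than $V_1$, and sum using Cauchy–Schwarz. Restricted to $\mathcal E$ and the event in (N1), the left side of (F2) has second moment at most $(mb)^C2^{-D}$. Markov's inequality and (N1) give (F2). ∎

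### A.2 Proof of Theorem 3.3

**Step 4: Verifying the criterion for the probe.**

By (L2) and (L3), the color of a node depends only on the components met by its tuple. Group the nodes of $R(G_0\sqcup Q_j)$ by the set of probe nodes in their tuples. This gives
$$H_\zeta(G_0\sqcup Q_j)=\sum_{r+r'\le k}\binom jr\binom{2M-j}{r'}H_{r,r'}(G_0),$$
where $H_{r,r'}$ is the histogram of a group with $r$ marked and $r'$ unmarked probe nodes. This is a polynomial in $j$ of degree at most $k$.

Take $X_0=G_0$ and $e^0=e(G_0\sqcup Q_0)$. Every color of $G_0\sqcup Q_0$ already occurs when only $k$ unmarked probe nodes are added to $G_0$. Hence we can choose $b_0=(nD)^C$, *independently of $M$*, with the following property. For $b\ge b_0$ and each fixed pair $G_0,G_0'$, the conclusion of Lemma A.2 holds for all colors of $G_0\sqcup Q_0$ and $G_0'\sqcup Q_0$, except with probability $2^{-D}$. Now choose $M=\lceil200k(kb_0+1)^L\rceil$.

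Suppose that $\zeta$ separates $G_0$ and $G_0'$. It also separates their unions with $Q_0$, because the nodes whose tuples avoid the probe are recognizable from their attributes. The vectors $(1,H)$ of the two unions are then nonparallel integer vectors of norm at most $M^C$. Their images under $1\oplus Z$ are the two vectors $e^0$. By (N3), their sine is at least $2\delta$ for some $\delta=M^{-C}$, whenever the conclusion of Lemma A.2 holds. Averaging over the pair and the encoder gives $\mathbb E\,p\le2\cdot2^{-D}$.

Let $\mathcal E$ be the event that the encoder matrices have norm at most 4. It has the required probability by (N1). Marking probe nodes leaves the transformed graph unchanged and moves each feature by at most $\sqrt k\,\varepsilon$. On $\mathcal E$, therefore,
$$\|e(G_0\sqcup Q_j)-e^0\|\le\varepsilon M^C\qquad(j=0,\dots,k).$$
Lagrange interpolation extends this bound to complex $|j|\le3M$, with a larger $C$. Since $\|e^0\|\ge1$, condition (3) holds for $\varepsilon=M^{-C'}$ with $C'$ large. The task has size $(nD)^C$, and Lemma A.4 applies. ∎

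### A.3 Proof of Proposition 3.4

The plain MPNN does not separate $A_i$ from $B_i$ for $i\ge1$, and it counts the nodes of degree 1. Its classes therefore correspond to the values of $x_0$.

With triangle counts, each of the $2D+2$ building blocks has one color, and these colors are distinct. The histogram $H$ has coordinates $2x_0$, $2(2M-x_0)$, $6ix_i$ and $6i(2M-x_i)$. It is affine in $x_0$, and
$$M\le\|(1,H)\|\le17D^2M.$$

By Lemma A.2 and (N1), there are $b_0,P\le D^C$, independent of $M$, such that the following event $\mathcal E$ has probability at least $1-C2^{-D}$ for $b\ge b_0$. The encoder matrices have norm at most 4, and $1\oplus Z$ is injective with singular values in $[1/P,P]$.

Take $X_0=(x_1,\dots,x_D)$, $e^0=e(X,0)$ and $\delta=1/(700P^2D^2)$. On $\mathcal E$, a sine below $2\delta$ implies $\|H-\lambda H'\|\le M/20$ for some $\lambda$, by (N3). Hence $|x_i-\lambda x_i'|\le M/20$ for all $i\ge1$.

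Fix $X'$, and let $i^*\ge1$ maximize $x_i'$. Then
$$|x_i-x_{i^*}x_i'/x_{i^*}'|\le M/10\qquad(1\le i\le D).$$
Given $x_{i^*}$, each other coordinate has at most $M/5+1\le M/4$ admissible values. Thus $p\le4^{-(D-1)}\le2^{-D}$.

Finally, on $\mathcal E$ we have $\|e^0\|\ge M/P$ and $\|e(X,z)-e^0\|\le3P|z|$. So (3) holds if $M\ge120DKP^2$. Some $M\le D^C$ meets this condition and that of Lemma A.4. ∎

## B Proofs of the Results in Section 4

### B.1 Proof of Theorem 4.1

Choose one graph from each class of the task. Their vectors $(1,H_\zeta)$ are nonparallel integer vectors of polynomial norm. Apply Lemma A.2, then (N3), and then Lemma A.1 to each classifier layer. With probability at least $0.95$, the event in (N1) holds and the vectors $\phi_{w_0}(G)$ have a Gram matrix with least eigenvalue at least $m^{-C}$. Hence some $a^*$ with $\|a^*\|\le A:=m^{C}$ fits all labels exactly.

Set $\eta=1/(4\Gamma^2)$, which is stable on this event, and $t=\lceil10^4A^2/\eta\rceil$. Let $f_s(a)$ be the loss on batch $s$ with hidden weights $w_s$. It is convex, and $\|\nabla f_s\|^2\le4\Gamma^2f_s$ while $\|w_s-w_0\|\le1$. An unperturbed step therefore satisfies
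$$\|a_{s+1}-a^*\|^2\le\|a_s-a^*\|^2-\eta f_s(a_s)+2\eta f_s(a^*).$$

While $\|a_s-a^*\|\le2A$ and $\|w_s-w_0\|\le1$, the hidden gradient has norm at most $6A\Gamma(1+3A\Gamma)$. Also, $f_s(a^*)\le(A\Gamma\|w_s-w_0\|)^2$. If $\alpha$ and the perturbations are below a small enough inverse power of $m$, the hidden weights stay in the unit ball around $w_0$ for $t$ steps, and
$$\|a_{s+1}-a^*\|^2\le\|a_s-a^*\|^2-\eta f_s(a_s)+1/t.$$
This preserves $\|a_s-a^*\|\le2A$, closing the induction. Summing gives $\min_{s<t}f_s(a_s)\le2A^2/(\eta t)\le0.001$.

The class frequencies in a batch have expected $\ell_1$ distance at most $\sqrt{m/N}$ from their probabilities. With probability at least $0.99$, this distance is at most $100t\sqrt{m/N}$ for all batches. Losses are functions of the class and are bounded by $(1+3A\Gamma)^2$. For $N\ge m^C$, the test loss of the best iterate is therefore at most $0.01$. ∎

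### B.2 Proof of Theorem 4.2

Widths $b<b_0$ are covered by (F1), so let $b\ge b_0$. For small $c$, the event in (F2) holds at $w_0$ with probability at least $0.99$. We work on this event and write $\widehat{\mathbb E}_s$ for the mean over batch $s$.

**Step 1: Controlling the updates.** The readout evolves by
$$a_{s+1}=\big(I-2\eta\,\widehat{\mathbb E}_s[\phi_{w_s}\phi_{w_s}^\top]\big)a_s+2\eta\,\widehat{\mathbb E}_s[y\phi_{w_s}].$$
While $\|w_s-w_0\|\le1/\Gamma$, stability implies that the matrix in parentheses has norm at most 1. Since $\eta\le1$,
$$\|a_{s+1}\|\le\|a_s\|+2\|\widehat{\mathbb E}_s[y\phi_{w_s}]\|,\tag{4}$$
$$\|w_{s+1}-w_s\|\le2\alpha\|a_s\|\big(\Gamma^2\|a_s\|+\|\widehat{\mathbb E}_s[y\,\partial\phi_{w_s}]\|\big).\tag{5}$$
The test loss is at least $1-2\,\mathbb E[yh]$, so it suffices to show $\mathbb E[yh]\le0.01$.

**Step 2: Case i).** Bound both batch means by $\Gamma$. By induction, (4) and (5) give $\|a_s\|\le2t\Gamma$ and $\|w_s-w_0\|\le12\alpha t^3\Gamma^4\le1/\Gamma$. By (F2),
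$$\mathbb E[yh]\le2t\Gamma\big(2^{-D/4}+12\alpha t^3\Gamma^5\big)\le0.01,$$
for $C$ large and $c$ small.

**Step 3: The signal stays small near $w_0$.** For case ii), put $\gamma=2^{-D/4}+N^{-1/2}$. We claim that, with probability at least $0.95$, all batches and all $w$ with $\|w-w_0\|\le\gamma$ satisfy
$$\|\widehat{\mathbb E}_s[y\phi_w]\|+\|\widehat{\mathbb E}_s[y\,\partial\phi_w]\|\le\Lambda\gamma,\qquad\Lambda=(mbt)^{C'}.\tag{6}$$
Here $C'$ does not depend on the constants in the theorem. At $w=w_0$, the bound follows from (F2), Chebyshev's inequality and a union bound over the batches.

To extend it, fix a graph. A random ReLU layer keeps at least a quarter of the norm of a fixed input, except with probability $e^{-cb}$. Features and $e$ have norm at least 1, and each message passing input contains the previous state. Thus all layer inputs have norm at least $4^{-(T+L+1)}$, except with probability $m^C2^{-D}$.

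Given its input $u$, a preactivation is Gaussian with variance $\|u\|^2/b$. Therefore some preactivation lies in $[-\Gamma\gamma,\Gamma\gamma]$ with probability at most $(mb)^C\gamma$. By Markov's inequality, with probability at least $0.99$ such graphs make up a fraction at most $100t(mb)^C\gamma$ of every batch.

All other graphs keep their activation pattern throughout the ball, so their Jacobians change by at most $\Gamma\gamma$. On the exceptional graphs the change is at most $2\Gamma$. The vector $\phi$ changes by at most $\Gamma\gamma$ on every graph. This proves (6).

**Step 4: Putting everything together.** While the hidden weights remain in the ball, (4)–(6) give
$$\|a_s\|\le2t\Lambda\gamma,\qquad\|w_{s+1}-w_0\|\le12\alpha t^3\Gamma^2\Lambda^2\gamma^2.$$
Under ii), for $C$ large and $c$ small, we have $\gamma\le1/\Gamma$ and the last expression is at most $\gamma$. By induction the weights stay in the ball for $t$ steps. Hence $|h|\le2t\Gamma\Lambda\gamma\le0.01$ on every graph of the task. None of the events used depends on $\eta$. ∎

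### B.3 Proof of Theorem 4.3

Again assume $b\ge b_0$. Define a reference run by omitting the gradient term from the update of every parameter that receives noise. These parameters then have their initial distribution at every step. By (F2) and a union bound, with probability at least $0.98$ the event in (F2) holds at all $t$ steps of the reference run.

For the square loss, $\eta\le m^{-C}$ ensures (4). Thus $\|a_s\|\le2t\,2^{-D/4}$, and every reference iterate has test loss at least $0.98$.

For the loss $-\mathbb E[yh]$, the reference readout is independent of the hidden weights. With probability at least $0.99$ it has norm at most 4 at all steps. The last term in (F2) gives test error at least $0.49$, and the first two bound the gradient.

In both cases, each omitted gradient step has norm at most $\alpha(mt)^C2^{-D/4}$ on these events. Two Gaussians with covariance $(\tau^2/b)I$ and means at distance $d$ have total variation distance at most $d\sqrt b/\tau$. Couple the true and reference runs maximally, step by step. Apart from the exceptional events, they separate with probability at most
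$$t\,\alpha(mt)^C\,2^{-D/4}\sqrt b/\tau\le0.01$$
for small $c$. The conclusions transfer to the true run. ∎

## C Proofs of the Results in Section 5

### C.1 Proof of Theorem 5.1 and Corollary 5.2

Let $\zeta$ separate $A$ and $B$ while $\theta$ does not. By (L1), an injective relabeling of attribute values preserves both facts. We can therefore form pairs $(A^{(i)},B^{(i)})$, for $i=1,\dots,D$, with the same property and with pairwise disjoint sets of positive integer attributes of magnitude $O(D)$.

Let $G_0$ be the disjoint union of one uniformly chosen member of each pair. The nodes of $R(G_0)$ whose tuples use only the $i$-th set of attributes have the histogram of the $i$-th chosen member, by (L2) and (L3). Hence $\zeta$ separates all $2^D$ outcomes. Theorem 3.3 gives a $D$-flat probe task of size at most $D^C$.

Since $\theta$ respects unions, exchanging one member at a time shows that the $\theta$-class of $G_0\sqcup Q_j$ depends only on $j$. The task meets at most $2M$ classes, and its label is a function of the class. It is thus a $\theta$-task, which proves the theorem.

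For the corollary there are three cases.

- If the architectures separate the same pairs, every $\theta$-task is a $\zeta$-task, and Theorem 4.1 applies.
- If $\theta$ separates a pair that $\zeta$ does not, give these two graphs equal probability and opposite labels. Every $\zeta$-MPNN has loss at least 1.
- If $\zeta$ separates a pair that $\theta$ does not, use the task above. For any polynomial $p$ and large $D$, both $m$ and $p(m)$ are at most $2^{cD}$. Theorem 4.2 ii) with $N=\infty$ rules out efficient learning. ∎

### C.2 Proof of Theorem 5.3

**Step 1: The task.** Let $n_0$ be the product of the first $r$ primes. Let $d_1<\dots<d_I$ be its divisors that are at least 3, so $I=2^r-2$. For $x\in\{0,1\}^I$, let $G_x$ consist of $I$ blocks of $2n_0$ nodes. Block $i$ is a union of $d_i$-cycles if $x_i=1$, and a single $2n_0$-cycle otherwise.

Put $n=2n_0I$ and $s=\lfloor\log_2n\rfloor$. Then $\log n=\Theta(r\log r)$, and for large $r$,
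$$B:=\binom Is\ge(I/s)^s\ge n^{2c\log n/\log\log n}.$$
Draw $x$ uniformly, and write $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. The label is $\chi_{\{1,\dots,s\}}$. Set $\ell=d_s$ and $\ell'=n_0$.

The $\mathcal F_\ell$-classes correspond to the $2^s\le n$ values of $(x_1,\dots,x_s)$. The proof of Theorem 4.1 uses only polynomial bounds on the features and their dimension, and these hold uniformly in $n$. This gives i).

**Step 2: Symmetry.** For $\mathcal F_{\ell'}$, every node in block $i$ has as its count vector $x_i$ times the basis vector of length $d_i$. All blocks are 2-regular and equally large. Permuting the bits together with the corresponding first-layer columns therefore leaves the output unchanged. A symmetric method consequently has the same expected error for all $B$ labels $\chi_S$ with $|S|=s$.

**Step 3: Comparison with random labels.** At fixed parameters, write the clipped gradient as $g_0(x)+y\,g_1(x)$, where $\|g_1\|\le1$. Independent uniform labels give the mean $\mathbb E g_0$. The label $\chi_S$ adds $\mathbb E[\chi_Sg_1]$. By Bessel's inequality and Cauchy–Schwarz, the norm of this term is at most $B^{-1/2}$ on average over $S$.

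Couple the two runs step by step, evaluating this bound along the random-label run, which does not depend on $S$. Their total variation distance is at most $tB^{-1/2}/\tau$ on average over $S$.

Bessel's inequality also shows that the sign of the random-label network has average absolute correlation at most $B^{-1/2}$ with $\chi_S$. The average expected error is thus at least $\frac12-(1+t/\tau)B^{-1/2}$. By Step 2, the same bound holds for our label. ∎
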